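# On the Worst Case Complexity of Interior Point Algorithms for Network Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point algorithms solve a flow problem with $n$ arcs in $O(\sqrt n\,L)$ iterations, and reweighting the barrier gives smaller exponents when the capacities are small. We determine how far this can go for *coordinatewise* algorithms. These start from constant vectors, use the constraint matrix only through exactly solved, diagonally scaled Newton systems, and update all coordinates by a common formula. Their barrier, scaling and line searches are arbitrary, and they need not stay near the central path.

We construct planar networks with unit costs and capacities $U+1$ on which every such algorithm needs $\Omega(\min\{\sqrt n,(nU)^{1/3}\})$ successive Newton systems to come within a factor $3/2$ of the optimal cost. For an additive error that is a fixed fraction of $n$, this is tight up to logarithmic factors. The uncapacitated examples have $L=O(\log n)$, so a conjecture of Bertsimas and Luo holds for this class up to a logarithmic factor.

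We also construct undirected graphs with unit capacities on which reweighting is necessary. A polygonal path of barrier centers whose weights stay within a constant factor needs $\Omega(\sqrt n)$ segments to get from the zero flow to within one unit of the maximum.

## 1 Introduction

Since the work of Renegar [23], the standard guarantee for an interior point algorithm on a linear program with $n$ variables has been $O(\sqrt n\,L)$ iterations. The potential reduction algorithms of Ye [25], Freund [12], Gonzaga and Todd [13], and Kojima, Mizuno and Yoshise [16] attain it while allowing line searches. Their iterates are not confined to a neighborhood of the central path.

Networks are a natural place to look for better bounds. On a network with $n$ arcs, a Newton system is an electrical flow problem, as exploited by Daitch and Spielman [8]. Christiano, Kelner, Mądry, Spielman and Teng [7] approximated undirected maximum flows with $\tilde O(n^{1/3})$ electrical flows. Mądry [18, 19] solved unit capacity problems exactly in $\tilde O(n^{3/7})$ iterations by modifying the barrier along the way. Kathuria, Liu and Sidford [15] reached about $(nU)^{1/3}$ iterations for capacities up to $U$, using nonlinear subproblems. These results raise three questions.

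1. *Is there one example on which all the usual algorithms need $\sqrt n$ iterations, whatever their potential function and line search?*

2. *Can this example be a network with small data? How does the answer depend on the capacities?*

3. *With unit capacities, must the barrier be modified, or is the ordinary central path better than its analysis?*

Bertsimas and Luo [3] proved that $O(\sqrt n\,L)$ is tight for several potential reduction algorithms with fixed steps, and for Ye's algorithm with line searches when its potential parameter satisfies $q\le n+\sqrt n$. Their journal version includes examples with network structure. The working paper leaves larger $q$ open, and conjectures an $\Omega(\sqrt n\,L)$ bound for every interior point algorithm that relies on the logarithmic barrier.

Todd and Ye [24] obtained $\Omega(n^{1/3})$ for a class of long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [10] came within polylogarithmic factors of $\sqrt n$ for path following. Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [2] gave exponential bounds with very large data. Each of these later bounds restricts the directions or the neighborhood, and the examples are not flow problems. Dunagan, Spielman and Teng [11] asked whether a polynomial lower bound can hold for well-conditioned programs.

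We answer the first two questions for coordinatewise algorithms, a class that contains the algorithms of [12, 13, 16, 25] with any parameters and step lengths. Theorem 2 gives planar networks with unit costs on which these algorithms need $\Omega(\min\{\sqrt n,(nU)^{1/3}\})$ rounds of Newton systems. Theorem 1 shows that this is tight up to logarithmic factors at constant accuracy. Without capacities, the example starts exactly on the central path and has $L=O(\log n)$. Thus we obtain the factor $\sqrt n$ in the conjecture of [3] for this class, though not the factor $L$.

The lower bound survives approximate treatment of the coordinates. Theorem 3 loses only a logarithm when arcs that have hardly moved get scalings within a constant factor, provided that the directions, and the algorithm's reaction to small movements, are polynomially bounded.

Theorem 4 addresses the third question. On certain undirected graphs with unit capacities, a polygonal path of weighted centers needs $\Omega(\sqrt n/\Lambda^{3/2})$ segments if its weights stay within a factor $\Lambda$. It does not matter how the segments are computed.

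Several ingredients come from earlier work. The observation that equal coordinates stay equal is used in [3]. Revealing one stage of an instance per iteration is the standard method for first-order lower bounds [4, 22]. The fact that $w$ parallel paths of length $w$ have the resistance of a single edge, but $w$ times its capacity, underlies an example in [7]. Section 5 steers the central path with many constraints, as in [10], and counts segments, as in [1]. The main new ingredient is a chain of nested Wheatstone bridges. Each bridge passes nearly all of a large flow, yet blocks electrical current until its arcs have been rescaled.

Section 2 defines the algorithms and gives the upper bounds. Sections 3 and 4 analyze the chain of bridges, Section 5 treats the central path with unit capacities, and Section 6 discusses what remains open.

Throughout, $e$ is the vector of ones, a prime denotes transposition, and $\log$ is the natural logarithm. Products, quotients and powers of vectors are taken coordinatewise. Positive numbers are *within a factor $\Lambda$* if the largest is at most $\Lambda$ times the smallest.

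## 2 The Coordinatewise Algorithms

For $U$ a positive integer or $U=\infty$, consider

$$
\begin{aligned}
(P_U)\quad \textit{minimize}\quad & e'x\\
\textit{subject to}\quad & Ax=Ae\\
& 0\le x\le (U+1)e .
\end{aligned}
$$

When $A$ is a node-arc incidence matrix, this is a minimum cost flow problem. A point $x=e+f$ is feasible exactly when $f$ is a circulation with $-1\le f_j\le U$. For $U=\infty$, the triple $(x,y,s)=(e,0,e)$ lies on the central path and has duality gap $n$.

As in [3], $L$ counts the bits of the largest subdeterminant, of the largest cost and right-hand side, and of the dimensions. Hence $L=O(\log n)$ for a network with $U=\infty$ or $U\le n$.

The *Newton system* with scaling $d>0$ and right-hand side $g$ is

$$
dp+A'y=g,\qquad Ap=0. \tag{1}
$$

The direction $p=p(d,g)$ is unique and linear in $g$. It does not change if a vector orthogonal to $\ker A$ is added to $g$. The dual direction $A'y=g-dp$ can be recovered from it coordinate by coordinate.

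**Definition 1** *A coordinatewise algorithm stores vectors in $\mathbb R^n$, initially only $e$, and has two operations.*

1. *From stored vectors $v^1,\dots,v^m$ it may form the vector with coordinates $\varphi(v^1_j,\dots,v^m_j)$. The function $\varphi$ may depend in any way on the instance and the history, but not on $j$.*

2. *In one round it may solve, exactly, any number of Newton systems whose $d$ and $g$ were stored before the round, and store their directions.*

*Its output is a stored vector.*

Only rounds are counted. Step lengths and other scalars are part of $\varphi$, so they may even be chosen with knowledge of the optimum.

For example, an iteration of Ye's algorithm solves (1) with

$$
d=x^{-2},\qquad g=\frac{q}{x's}\,s-x^{-1}.
$$

It then replaces either $x$ by $x-\alpha p$, or $s$ by $(x's/q)\,x^{-1}(e+p/x)$. It is therefore coordinatewise for every $q$ and every rule for $\alpha$. Dual scaling uses $d=s^2$, and primal-dual scaling uses $d=s/x$.

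The classical projective and affine directions are combinations of these scaled projections [9]. Correctors such as Mehrotra's [20] take one further round each. An infeasible Newton step has the form $e-x+p$, and upper bounds are eliminated coordinatewise. All these variants fit the definition when started from constant vectors.

Call a coordinate *dormant* if every direction computed so far vanishes on it.

**Proposition 1** *Every vector stored by a coordinatewise algorithm is constant on the dormant coordinates.*

**Proof**

This holds for $e$ and is preserved by the first operation. A round can only shrink the dormant set, and the new directions vanish on what remains of it. □

The lower bound will use nothing else about the algorithm. We first record what known methods achieve.

**Theorem 1** (from [5, 21]) *Fix $0<\epsilon<1$. For any matrix $A$, a coordinatewise algorithm can find a feasible point of $(P_U)$ whose cost exceeds the optimum by at most $2\epsilon n+2$*

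1. *in $O(\sqrt n)$ rounds, if $U\ge2$;*

2. *in $(nU)^{1/3}(\log n)^{O(1)}$ rounds, if $U\le n$.*

**Proof**

For the first part take $x=e$ and $y=0$. Give the lower bounds the multiplier $U/(U-1)$ and the upper bounds the multiplier $1/(U-1)$, or take $s=e$ if $U=\infty$. This point is central and has gap at most $4n$. The short-step algorithm of [21] reduces the gap by any fixed factor in $O(\sqrt n)$ iterations.

For the second part we use a result of Carmon et al. [5]. Suppose that a convex function $\phi$ on a Euclidean space has a $\beta$-Lipschitz gradient, has a minimizer of norm at most $R$, and satisfies

$$
|\nabla^3\phi[u,u,h]|\le\lambda\|h\|_2\,\nabla^2\phi[u,u],
$$

where $\beta,R,\lambda\ge1$. Starting at $0$, their algorithm comes within $1$ of the minimum using $(\lambda R)^{2/3}(\log(3\lambda R\beta))^{O(1)}$ gradient evaluations and linear systems with matrices $\nabla^2\phi+\tau I$. Its other operations are linear combinations and scalar computations.

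Put $\psi(t)=\log(1+\exp t)$ and $\lambda=(4+2\log n)/\epsilon$. On $\ker A$ define

$$
\phi(f)=e'f+n\sum_j\bigl[\psi(\lambda(-1-f_j))+\psi(\lambda(f_j-U))\bigr].
$$

The derivative condition holds because $|\psi'''|\le\psi''$, and we may take $\beta=n\lambda^2$. Since $\phi$ is separable, the algorithm is coordinatewise.

Let $e+f^*$ be optimal for $(P_U)$. The penalty term at $(1-\epsilon)f^*$ is at most $1$, so $\min\phi\le(1-\epsilon)e'f^*+1\le1$.

Now suppose $\phi(f)\le2$, and let $v\ge0$ be the largest violation of a bound by $f$. Then $2\ge-n(1+v)+n\lambda v$, which gives $v\le\epsilon$. Also $e'f\le2$, so $\|f\|_1\le4n+2$ and $\|f\|_\infty\le2U$. We may therefore take $R=O(\sqrt{nU})$.

If $f$ is the point returned, then $e+f/(1+\epsilon)$ is feasible and has cost at most $n+e'f^*+2\epsilon n+2$. □

## 3 On the complexity of coordinatewise algorithms with arbitrary line searches

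Fix positive integers $w$ and $\gamma\le U$, and put $K=w\gamma$.

For an integer $a\ge1$, the *valve* $V_a(u,v)$ has a new node $z$, with $a$ directed paths from $u$ to $z$ and $a\gamma$ directed paths from $v$ to $z$. The paths are internally disjoint, and each has length $2a$. A valve has three properties.

- Under the bounds $-1\le f_j\le U$, it can carry $a\gamma$ units from $u$ to $v$. Put $f_j=\gamma$ on the first group of paths and $f_j=-1$ on the second.
- It can carry at most $a$ units from $v$ to $u$, because these must cross the first group backwards.
- With unit resistances, its effective resistance is $2+2/\gamma$, independently of $a$.

Take nodes $u_i,v_i$ for $i=1,\dots,K+1$, with $u_{K+1}=v_{K+1}$. For $i=1,\dots,K$, *level* $i$ consists of two straight valves and two cross valves:

$$
\underbrace{V_w(u_i,u_{i+1}),\quad V_w(v_{i+1},v_i)}_{\text{straight}},\qquad
\underbrace{V_1(v_{i+1},u_i),\quad V_1(v_i,u_{i+1})}_{\text{cross}}.
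$$

Each level has $h=4(w^2+1)(\gamma+1)$ arcs. Let $C_i$ be the union of levels $i,\dots,K$. Finally add a *bypass*, made of $K$ internally disjoint directed paths of length $h$ from $u_1$ to $v_1$. The resulting network $\mathcal N(w,\gamma)$ has

$$
n=2Kh\le32w^3\gamma^2 \tag{2}
$$

arcs. The subnetwork $C_i$ meets the rest only at $u_i$ and $v_i$.

The network is planar. For $i\le K$, place $u_i$ and $v_i$ at $\pm2^{-i}$, on the horizontal axis for odd $i$ and on the vertical axis for even $i$. Place $u_{K+1}$ at the origin. The levels before the last are nested rhombi, and the bypass goes around the outside.

For a flow $f$, let $F_i=F_i(f)$ be the net flow that enters $C_i$ at $u_i$.

**Proposition 2**

*a) Every circulation sums to zero over the arcs of each valve.*

*b) If $x=e+f$ is feasible, then $e'x=n-hF_1$, and $F_i\le F_{i+1}+2$ for $i<K$.*

*c) The optimal cost is $n/2$.*

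**Proof**

A circulation is constant along each path of a valve. These constants sum to zero at $z$, and the paths have equal lengths. This proves (a).

Only the bypass therefore contributes to $e'f$. Its paths carry $-F_1$ in total, which gives the formula for the cost. By conservation at $u_{i+1}$, the difference $F_i-F_{i+1}$ is the flow from $u_i$ to $v_{i+1}$ plus the flow from $u_{i+1}$ to $v_i$ in the two cross valves. Each is at most $1$, which proves (b).

The bounds on the bypass give $F_1\le K$. Equality is attained by sending $K$ units through the straight valves from $u_1$ to $u_{K+1}=v_{K+1}$, on to $v_1$, and backwards along the bypass. The optimum is $n-hK=n/2$. □

A good solution must thus use many levels. The next proposition shows that a Newton direction cannot reach them.

**Proposition 3** *Suppose that on $C_i$ the entries of $d$ are within a factor $\Lambda$ and $g$ is constant. Then $p=p(d,g)$ satisfies*

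$$
|p_j|\le\Bigl(\frac{\Lambda-1}{\Lambda+1}\Bigr)^{l-i}|F_i(p)|
$$

*for every arc $j$ of level $l\ge i$. In particular, if $d$ is constant on $C_i$, then $p$ vanishes on $C_{i+1}$.*

**Proof**

By Proposition 2(a), we may assume $g=0$ on $C_i$. Equation (1) then says that $d_jp_j$ is a difference of node potentials there. So for $l\ge i$, the restriction of $p$ to $C_l$ is the electrical flow of value $F_l$ from $u_l$ to $v_l$, with resistances $d$. An electrical flow contains no cycle, so each arc of $C_l$ carries at most $|F_l|$.

It remains to compare $F_{l+1}$ with $F_l$ for $l<K$. Changing the sign of $p$ if necessary, assume $F_{l+1}\ge0$. The potential drop $V$ from $u_{l+1}$ to $v_{l+1}$ is then nonnegative.

Let $R_1,\dots,R_4$ be the effective resistances of the valves joining

$$
(u_l,u_{l+1}),\quad(u_l,v_{l+1}),\quad(u_{l+1},v_l),\quad(v_{l+1},v_l).
$$

They are equal when $d$ is constant. Effective resistance is monotone and homogeneous in $d$, so in general they are within a factor $\Lambda$.

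If the first valve carries current $I$, the others carry $F_l-I$, $I-F_{l+1}$ and $F_l-I+F_{l+1}$. Hence

$$
0\le V=R_2(F_l-I)-R_1I=R_3(I-F_{l+1})-R_4(F_l-I+F_{l+1}).
$$

It follows that $I\le F_lR_2/(R_1+R_2)$ and $I-F_{l+1}\ge F_lR_4/(R_3+R_4)$. Subtracting gives

$$
F_{l+1}\le\Bigl(\frac{R_2}{R_1+R_2}-\frac{R_4}{R_3+R_4}\Bigr)F_l
\le\frac{\Lambda-1}{\Lambda+1}\,|F_l|,
$$

because both fractions lie between $1/(1+\Lambda)$ and $\Lambda/(1+\Lambda)$. □

Together these propositions give the main lower bound.

**Theorem 2** *Suppose a coordinatewise algorithm uses fewer than $K/8$ rounds on $(P_U)$ for the network $\mathcal N(w,\gamma)$. Then its output is at $\ell_\infty$ distance more than $1/16$ from every feasible point whose cost is at most $3/2$ times the optimum.*

*Consequently, for every $U$ and every $N\ge32$, there is a planar network with at most $N$ arcs on which every coordinatewise algorithm needs at least*

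$$
\tfrac1{96}\min\{\sqrt N,\ (NU)^{1/3}\}
$$

*rounds to find such a point.*

**Proof**

We claim that $C_{r+1}$ is dormant after $r$ rounds. This holds for $r=0$. If it holds for $r$, then by Proposition 1 every system of the next round has $d$ and $g$ constant on $C_{r+1}$. By Proposition 3, all its directions vanish on $C_{r+2}$.

Let the algorithm stop after $r<K/8$ rounds. Its output is constant on level $r+1$. Let $e+f$ be a feasible point within $1/16$ of the output. On that level the entries of $f$ lie in an interval of length $1/8$ and sum to zero, so they are at most $1/8$ in absolute value.

The level has $w+\gamma\le2K$ arcs at $u_{r+1}$, so $F_{r+1}\le K/4$. Proposition 2 now gives

$$
F_1\le2r+K/4<K/2,\qquad e'(e+f)>n-hK/2=3n/4.
$$

This proves the first statement.

For the second, choose

$$
\gamma=\min\{U,\lfloor\sqrt{N/32}\rfloor\},\qquad
w=\lfloor(N/(32\gamma^2))^{1/3}\rfloor\ge1.
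$$

Then $n\le N$ by (2). If $\gamma=U$, then $K\ge\frac12(NU/32)^{1/3}$. Otherwise $K\ge\gamma\ge\frac12\sqrt{N/32}$. In both cases $K\ge\frac1{12}\min\{\sqrt N,(NU)^{1/3}\}$. □

The error allowed in Theorem 2 is $n/4$, which Theorem 1 achieves with $\epsilon=1/16$. The two bounds agree up to logarithmic factors for all $U$, and up to a constant for $U\ge\sqrt n$.

Taking $U=\infty$ and $w=1$ covers the range of $q$ left open in [3], as far as the dependence on $n$ is concerned.

**Corollary 1** *On the uncapacitated network $\mathcal N(1,K)$, which has $n=16K(K+1)$ arcs and $L=O(\log n)$, start from $x=s=e$. The algorithms of [12, 13, 16, 25] need $\Omega(\sqrt n)$ iterations to reduce the duality gap from $n$ to $n/4$. This holds for every potential parameter and every choice of step lengths.*

**Proof**

Each iteration takes a bounded number of rounds, and a gap of $n/4$ implies a cost of at most $3n/4$. □

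The other extreme, $\gamma=1$, concerns maximum flows.

**Corollary 2** *For infinitely many $n$ there is an undirected planar graph with $n$ unit capacity edges and the following property. Compute $r$ successive electrical flows from source to sink, each time giving equal resistances to the edges that have not yet carried current. If the edges that have carried current support half of a maximum flow, then $r\ge n^{1/3}/11$.*

**Proof**

Use $C_1$ with $\gamma=1$, source $u_1$ and sink $v_1$. It has at most $16K^3$ edges and admits a flow of value $K$. The proof of Proposition 3 shows inductively that the first $r$ electrical flows use only levels $1,\dots,r$. For $r<K$, these levels support at most $2r$ units, by the proof of Proposition 2(b). Hence $r\ge K/4\ge n^{1/3}/11$. □

Edges that have carried current may be given any resistance, or deleted. So no rule for updating those edges improves the exponent $1/3$ of [7].

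## 4 On the complexity of algorithms with approximately equal scalings

Theorem 2 uses bridges that are exactly balanced. We now allow every bridge to be unbalanced by a constant factor, in any way.

Consider any sequence of rounds of Newton systems, followed by an output $x$. Let $\eta_j$ be the largest value of $|p_j|$ in the completed rounds, initially zero.

**Definition 2** *Let $\Lambda\ge1$ and $\Gamma\ge n$. An arc is quiet if $\eta_j\le1/\Gamma$. The sequence is $(\Lambda,\Gamma)$-stable if every system satisfies the following conditions.*

1. *Its direction has $\|p\|_\infty\le\Gamma$.*
2. *The entries of $d$ on quiet arcs are within a factor $\Lambda$.*
3. *There is a number $\bar g$ such that $|g_j-\bar g|\le\Gamma d_j\eta_j$ on quiet arcs.*

*In addition, the output must satisfy $|x_j-1|\le\Gamma\eta_j$ on quiet arcs.*

For an example, let $U=1$ and take Newton steps from $x=e$ for the function

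$$
t\,e'x-\sum_j\omega_j\bigl(\log x_j+\log(2-x_j)\bigr),
$$

changing $t$ and $\omega$ at will. Here $d_j=\omega_j(x_j^{-2}+(2-x_j)^{-2})$ and $|g_j+t|\le d_j|x_j-1|$.

Suppose that the directions are bounded by $\Gamma$ and the absolute step lengths sum to at most $\Gamma/2$. Then $|x_j-1|\le\Gamma\eta_j/2$, which is at most $1/2$ on quiet arcs. If the weights $\omega_j$ of quiet arcs are within a factor $\Lambda$, the sequence is $(3\Lambda,\Gamma)$-stable. These weights may be random or computed from the graph, and the other weights are unrestricted.

**Theorem 3** *Put $\ell=1+\lceil\Lambda\log(3\Gamma^3)\rceil$. A $(\Lambda,\Gamma)$-stable sequence on $\mathcal N(w,\gamma)$ that outputs a feasible point of cost at most $3/2$ times the optimum has at least $K/(4\ell)-1$ rounds.*

**Proof**

Put $\rho=\exp(-1/\Lambda)$, which is at least $(\Lambda-1)/(\Lambda+1)$. Under the hypotheses of Proposition 3,

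$$
|p_j|\le n\rho^{\,l-i}\|p\|_\infty\qquad\text{on level }l. \tag{3}
$$

This is trivially true for $l<i$ as well, including the case $i=K+1$.

Let $1_j$ be the $j$th unit vector. We also need

$$
\|p(d,\tau1_j)\|_\infty\le|\tau|/d_j. \tag{4}
$$

Indeed, (1) gives $\sum_k d_kp_k^2=\tau p_j$, so $|p_j|\le|\tau|/d_j$. Away from arc $j$, the direction is an electrical flow of value $|p_j|$ between the ends of $j$, so no other arc carries more.

We prove by induction that after $r$ rounds

$$
\eta_j\le\rho^{\,l-r\ell}/\Gamma\qquad\text{on every level }l>r\ell. \tag{5}
$$

This is clear for $r=0$. Assume it for $r$, where $r\ell<K$. Then every arc of $C=C_{r\ell+1}$ is quiet. For a system of the next round, write

$$
g=g^0+\sum_{j\in C}(g_j-\bar g)1_j,\qquad p=p^0+\sum_{j\in C}p^j,
$$

where $g^0$ is constant on $C$ and the directions correspond term by term.

If $j\in C$ lies in level $i$, then (4), (5) and stability give $\|p^j\|_\infty\le\rho^{\,i-r\ell}\le1$. The right-hand side for $p^j$ vanishes on $C_{i+1}$. So (3) bounds $p^j$ on level $l$ by $n\rho^{\,l-r\ell-1}$.

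It also follows that $\|p^0\|_\infty\le\Gamma+n$. Applying (3) to $p^0$ and adding all the terms, we bound $p$ on level $l$ by

$$
n(\Gamma+2n)\rho^{\,l-r\ell-1}\le3\Gamma^2\rho^{\,l-r\ell-1}\le\rho^{\,l-(r+1)\ell}/\Gamma.
$$

The last inequality is the choice of $\ell$. Earlier directions satisfy this bound too, so (5) holds for $r+1$.

Suppose the sequence stops after $r$ rounds, and put $l=(r+1)\ell$. If $l>K$, there is nothing to prove. Otherwise the output $e+f$ has $|f_j|\le\rho^\ell\le1/n$ on level $l$. Thus $F_l\le1$, and Proposition 2(b) gives $F_1<2l$. The assumed cost requires $F_1\ge K/2$, so $l\ge K/4$. □

For constant $\Lambda$ and polynomial $\Gamma$, this is the bound of Theorem 2 divided by $O(\log n)$.

## 5 On the complexity of following the central path with unit capacities

We now consider maximum flow in an undirected graph with $n$ edges of unit capacity. Orient the edges, so that a flow satisfies $-1\le f_j\le1$, and write $\operatorname{val}(f)$ for its value.

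**Definition 3** *A flow is $\Lambda$-central if it maximizes*

$$
t\operatorname{val}(f)+\sum_j\bigl(\omega_j^+\log(1-f_j)+\omega_j^-\log(1+f_j)\bigr)
$$

*for some $t\ge0$ and some positive weights $\omega_j^\pm$ that are all within a factor $\Lambda$.*

Equivalently, there are node potentials that drop by $t$ from source to sink and by

$$
\frac{\omega_j^+}{1-f_j}-\frac{\omega_j^-}{1+f_j} \tag{6}
$$

along edge $j$. The $1$-central flows form the ordinary central path, which begins at $f=0$.

Let $x$ be the vector of the $2n$ slacks $1\mp f_j$, and let $s=\omega/x$ be the corresponding dual vector. The usual steps between central flows stay central along their whole length.

**Proposition 4** *Let two $\Lambda$-central flows have vectors $(x,s)$ and $(\hat x,\hat s)$.*

*a) Suppose the second pair comes from the first by a feasible primal-dual Newton step, with target $\tau e\ge0$ and length $0<\alpha\le1$. Then the segment between the flows is $\Lambda$-central.*

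*b) If $x/M\le\hat x\le Mx$, the segment is $M^2\Lambda$-central.*

**Proof**

The optimality conditions are linear in $t$, $s$ and the potentials. So the point at position $\theta\in[0,1]$ on the segment is central for the weights

$$
(1-\theta)^2xs+\theta(1-\theta)(\hat xs+x\hat s)+\theta^2\hat x\hat s.
$$

Being within a given factor is preserved by positive combinations. In case (a), $\hat xs+x\hat s=(2-\alpha)xs+\alpha\tau e$. In case (b), the entries of $\hat xs$ are within a factor $M^2\Lambda$, and so are those of $x\hat s$. □

Fix positive integers $\Lambda$ and $k$, and put

$$
H=24\Lambda k,\qquad W=168\Lambda^2k,\qquad \Delta_0=26\Lambda k.
$$

A *strand* is a path of two edges with its own middle node. A *link* is a set of parallel strands. The graph $\mathcal G(\Lambda,k)$ has two ladders:

$$
\text{source}=a_0,a_1,\dots,a_{H+1}=\text{sink},\qquad
\text{source}=b_{H+1},b_H,\dots,b_0=\text{sink}.
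$$

Consecutive nodes are joined by links of $W$ strands, except for the two *narrow* links $a_Ha_{H+1}$ and $b_{H+1}b_H$, which have $W-k$ strands. For each $i$ with $H-k<i\le H$, one more strand, called a *tap*, joins $a_i$ to $b_i$. Orient the ladders towards the sink, and the taps from $a_i$ to $b_i$.

The graph is simple and has at most twice as many edges as nodes. Its number of edges is

$$
n\le4(H+1)W\le16800\,\Lambda^3k^2. \tag{7}
$$

The narrow links and the taps form a cut. They can all be saturated, so the maximum flow has value $2W-k$. Call $\Delta=2W-k-\operatorname{val}(f)$ the *deficit* of a flow.

The *slack* of a link is the sum of $1-f$ over its strands. If $S_a$ and $S_b$ are the slacks of the two narrow links, then

$$
\Delta=S_a+S_b+\sum_{\text{taps}}(1-f). \tag{8}
$$

Any other link of the first ladder carries $W-k-S_a$ plus the flow of at most $k$ taps. Hence every link of that ladder has slack in $[S_a,S_a+2k]$. Likewise, every link of the second ladder has slack in $[S_b,S_b+2k]$.

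For a $\Lambda$-central flow, scale the weights and potentials so that the drop along every *strand* is given by (6) with weights in $[1,\Lambda]$.

**Proposition 5** *Let $f$ be $\Lambda$-central with deficit at most $\Delta_0$. Then the drop $V$ along a link of slack $S$ satisfies*

$$
\max\Bigl\{2\Lambda,\frac W{3S}\Bigr\}\le V\le\frac{\Lambda W}{S}.
$$

*Moreover, at most one tap has $|f|\le1/2$.*

**Proof**

Let the link have $W_0$ strands, so that $W/2\le W_0\le W$. Since $S\le\Delta_0+2k\le W/(6\Lambda)$, we have $W_0/S\ge3\Lambda$.

Some strand has $1-f\ge S/W_0$, and (6) gives $V\le\Lambda W_0/S$. Some strand has $1-f\le S/W_0$. Its flow is positive, so

$$
V\ge W_0/S-\Lambda\ge\tfrac23W_0/S.
$$

These inequalities give the stated bounds.

As $i$ increases by one, the potential of $a_i$ falls by at least $2\Lambda$ and that of $b_i$ rises by at least $2\Lambda$. The drops along different taps therefore differ by at least $4\Lambda$. A tap with $|f|\le1/2$ has a drop strictly between $-2\Lambda$ and $2\Lambda$, so there is at most one. □

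**Proposition 6** *In a $\Lambda$-central flow with deficit exactly $\Delta_0$, every tap carries negative flow.*

**Proof**

By (8), $S_a+S_b\ge24\Lambda k$. By symmetry, assume $S_a\ge12\Lambda k$. Let $T$ be the drop from source to sink. Applying Proposition 5 along each ladder gives

$$
\frac{(H+1)W}{3(S_b+2k)}\le T\le\frac{(H+1)\Lambda W}{S_a}.
$$

Thus $S_b+2k\ge S_a/(3\Lambda)\ge4k$, and both $S_a$ and $S_b$ are at least $2k$.

Within each ladder the slacks are now within a factor $2$, so the drops are within a factor $6\Lambda$. Every link therefore has a drop of at most $6\Lambda T/(H+1)$.

For a tap at $i$, at most $k$ links separate $a_i$ from the sink, and at most $k$ separate the source from $b_i$. Each of these two stretches has a drop of at most $T/4$. The drop along the tap is thus at most $-T/2\le-\Lambda$. By (6), a strand with nonnegative flow has a drop greater than $-\Lambda$. □

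**Theorem 4** *Consider a polygonal path of $\Lambda$-central flows in $\mathcal G(\Lambda,k)$ that starts with at most half of the maximum flow value. If it has $r$ segments and ends with deficit $\Delta$, then*

$$
r+\Delta\ge k\ge\frac{\sqrt n}{130\,\Lambda^{3/2}}.
$$

**Proof**

The second inequality is (7). For the first, we may assume $\Delta<k$.

The initial deficit exceeds $\Delta_0$, so the path has a last point with deficit $\Delta_0$. Discard everything before that point. All taps are negative there, by Proposition 6, and Proposition 5 applies to the rest of the path.

Suppose a tap has $f\le0$ at the start of a remaining segment and $f>0$ at its end. Then it has $|f|\le1/2$ at the midpoint. This can happen for only one tap per segment. At least $k-r$ taps therefore end with $f\le0$, and (8) gives $\Delta\ge k-r$. □

Because the theorem counts the deficit too, stopping early and finishing with unit augmenting paths does not avoid the bound. Extra edges from source to sink, as used for preconditioning in [19], do not affect the proof.

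A path-following algorithm that needs only $n^{1/2-\delta}$ segments and augmentations, for a fixed $\delta>0$, must therefore pass through weights whose ratio is a power of $n$. Regularized leverage score weights, of the kind introduced by Lee and Sidford [17], stay within a constant factor on these sparse graphs and are not enough.

## 6 Reflections

Bertsimas and Luo suggested that the logarithmic barrier is responsible for $\sqrt n$. Theorem 2 points to a more general cause, since it applies whatever function chooses the diagonal scaling. A Newton system sees resistances but not capacities. The straight and cross valves have the same resistance, and a coordinatewise algorithm can tell them apart only after current has passed through them.

The exponents come from the cost of this disguise. A flow of $K$ units that can lose only two units per level needs about $K$ levels. If an arc can carry $K$ times its initial flow, a level takes about $K$ arcs, and $n\approx K^2$. If the ratio is limited to $U\le K$, a level takes about $K^2/U$ arcs, and $n\approx K^3/U$.

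With unit capacities the choice of barrier does matter. Nearly equal weights force $\sqrt n$ segments by Theorem 4, while the reweighting methods of [15, 18, 19] need fewer iterations.

Some restriction on the algorithms is unavoidable. If $e+f^*$ is optimal, the single system with $d=e$ and $g=f^*$ returns $f^*$. Our theorems say nothing about methods that exploit the graph combinatorially, such as [6], or about the recentering by randomized coordinate descent in [14].

Two gaps remain. First, we have not obtained the factor $L$, and we do not know whether the full $\Omega(\sqrt n\,L)$ bound holds for all coordinatewise algorithms on networks. Second, for unit capacities, the bound $\sqrt n$ assumes a bounded weight ratio, while without that assumption we prove only $n^{1/3}$. We expect that line searches alone cannot substitute for reweighting.

**Conjecture 1** *There are undirected unit capacity graphs on which Ye's algorithm, started at a suitable point of the central path, needs $n^{1/2-o(1)}$ iterations to come within one unit of the maximum flow, for every $q>n$ and every rule for its step lengths.*
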